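\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Het}{\mathrm{Het}}
\newcommand{\Net}{\mathrm{Net}}
\newcommand{\Split}{\mathrm{Split}}
\newcommand{\coh}{\mathrm{coh}}
\newcommand{\Fock}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\blambda}{\bm{\lambda}}
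\newcommand{\est}{\widehat{\bm{\rho}}^{(k)}}
\newcommand{\dbar}{\bar{\partial}}

\title{The price of measuring first:\\ optimal classical shadows for $k$-copy observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum algorithm which consumes $k$ copies of an unknown rank-$r$ state $\rho\in\C^{d\times d}$ accepts with probability $\tr(O\cdot\rho^{\otimes k})$, for some bounded observable $O$. Suppose that we must measure our copies of $\rho$ before we are told the algorithm, and later predict this number from the classical record. How many copies do we need? For $k=1$ this is the classical shadows problem. For general $k$, full state tomography gives a bound of $O(k\cdot rd)$.

In this work, we answer the question for every $k$. Predicting $m$ such observables to error $\epsilon$ takes
\begin{equation*}
n=\Theta\Big(\frac{kL}{\epsilon^2}+\min\Big\{\frac{k\sqrt{rdL}}{\epsilon},\ \Big(\frac{k^2dL}{\epsilon^2}\Big)^{2/3}\Big\}\Big)
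\end{equation*}
copies, where $L=\min\{\log(2m),rd\}$. This is tight up to universal constants in all five parameters.
\begin{itemize}
\item[$\circ$] For the upper bound, we extend the debiased Keyl's algorithm of~\cite{PSW25} to an unbiased estimator of every tensor power $\rho^{\otimes k}$, and we bound its moments against arbitrary bounded observables. As a result, one fixed measurement can stand in for every $k$-copy test. The overhead is at most the \emph{square root} of the number of parameters of the state.
\item[$\circ$] For the lower bound, we show that no entangled measurement does better. For general states the cost is superlinear in $k$: it is $k^{4/3}d^{2/3}$ until $k=d$, and $kd$ from then on.
\item[$\circ$] As an application, any joint test on $k$ copies each of two states held in separate labs can be run with classical messages only, with the same overhead.
\end{itemize}
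\end{abstract}

\part{Introduction}

\section{Introduction}

A protocol for learning about a quantum state is called \emph{measure-first} if it turns all of its copies into classical data before it is told which question to answer~\cite{GMD23}. Such a protocol needs no long-lived quantum memory, and its data can be copied, transmitted, and reused. It pays for this in samples. This work is about the size of that price. If a question can be answered with $k$ copies by an algorithm which knows the question in advance, how many copies does it take to measure first?

Recent progress has come from unbiased estimators. Pelecanos, Spilecki, and Wright~\cite{PSW25} corrected the bias of Keyl's tomography algorithm~\cite{Key06}, and they improved the known bounds for several different problems by plugging in this one estimator. Their results suggest that Keyl's measurement is the right general-purpose entangled measurement. However, an unbiased estimator of $\rho$ only gives unbiased predictions for \emph{linear} functions of $\rho$. An algorithm with quantum memory sees $\rho^{\otimes k}$, and the standard tests for purity, mixedness, and rank all rely on this.

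In this work, we show that Keyl's measurement also yields an unbiased estimator of $\rho^{\otimes k}$, for all $k$ at once. We then show that the resulting protocol is sample-optimal among all measure-first protocols.

\subsection{Measuring first}

\begin{definition}[The $k$-copy classical shadows problem]\label{def:problem}
A \emph{$k$-copy observable} is a Hermitian operator $O$ on $(\C^d)^{\otimes k}$ with $\norm{O}_\infty\le 1$. A protocol applies an arbitrary POVM to $\rho^{\otimes n}$ and keeps only the outcome. It is then given $k$-copy observables $O_1,\dots,O_m$ and outputs numbers $\widehat{\bm o}_1,\dots,\widehat{\bm o}_m$. For every state $\rho$ of rank at most $r$ and every list of observables, it must hold with probability at least $0.99$ that
\begin{equation*}
|\widehat{\bm o}_i-\tr(O_i\cdot\rho^{\otimes k})|\le\epsilon\quad\text{for all $i\in[m]$.}
\end{equation*}
\end{definition}

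\subsubsection{The linear case}

When $k=1$, this is the problem of Huang, Kueng, and Preskill~\cite{HKP20}. Write $\mu=\log(2m)$. They showed that $O(d\mu/\epsilon^2)$ copies suffice. Grier, Pashayan, and Schaeffer~\cite{GPS24} reduced the dimension dependence to $\sqrt d$ for pure states, and~\cite[Theorem 1.9]{PSW25} gave the bound
\begin{equation*}
n=O\Big(\mu\cdot\Big(\min\Big\{\frac{\sqrt{rd}}{\epsilon},\frac{d^{2/3}}{\epsilon^{4/3}}\Big\}+\frac1{\epsilon^2}\Big)\Big).
\end{equation*}
The concentration bounds of~\cite{PSTW26} improve the factor $\mu$ on the first term of the minimum to $\sqrt\mu$. Svetlichnyy~\cite{Sve26} then proved a lower bound which matches these results up to a factor of $\mu^{1/3}$. (These works also track the Frobenius norm of the observables. We have quoted the worst case.)

\subsubsection{The nonlinear case}

For $k>1$ we know of three general approaches. One can regard $\rho^{\otimes k}$ as a single state of dimension $d^k$, which gives a bound exponential in $k$. One can average products of single-copy snapshots~\cite{HKP20}, which already costs $\Omega(d)$ copies when $k=1$. Finally, one can learn $\rho$ to Bures distance $O(\epsilon/\sqrt k)$, which costs $O(k\cdot rd/\epsilon^2)$ copies by~\cite[Theorem 1.6]{PSW25}. There are also protocols for special functions such as $\tr(O\cdot\rho^k)$~\cite{LCQ26}. Our main result determines the optimal bound.

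\begin{theorem}[The price of measuring first]\label{thm:main}
There is a universal constant $\epsilon_0>0$ such that the following holds. Let $d\ge2$, $1\le r\le d$, $k,m\ge1$, and $0<\epsilon\le\epsilon_0$, and set $L=\min\{\log(2m),rd\}$. Then the sample complexity of the $k$-copy classical shadows problem is
\begin{equation}\label{eq:main}
n=\Theta\Big(\frac{kL}{\epsilon^2}+\min\Big\{\frac{k\sqrt{rdL}}{\epsilon},\ \Big(\frac{k^2dL}{\epsilon^2}\Big)^{2/3}\Big\}\Big).
\end{equation}
The implied constants are universal, and the upper bound is attained by Keyl's measurement.
\end{theorem}

At $k=1$, this is the rate which~\cite{Sve26} proved necessary and conjectured to be sufficient. Our contribution is the theory for general $k$. To see what it says, take $m$ and $\epsilon$ to be constants.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c}
& question known & measure first & via tomography\\\hline
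pure states & $k$ & $k\sqrt d$ & $kd$\\
general states, $k\le d$ & $k$ & $k^{4/3}d^{2/3}$ & $kd^2$\\
general states, $k\ge d$ & $k$ & $kd$ & $kd^2$
\end{tabular}
\end{center}
For a pure state and $k\ll\sqrt d$, the protocol uses $o(d)$ copies. This is too few to find a vector with constant overlap with the state, and yet it is enough to predict any given $k$-copy experiment. For general states, one might have guessed that $k$ copies cost $k$ times as much as one copy, which would give $kd^{2/3}$. This guess is false. The price per copy rises from $d^{2/3}$ to $d$ as $k$ goes from $1$ to $d$.

\subsection{Debiasing tensor powers}

If $\widehat{\bm\rho}$ is unbiased for $\rho$, then $\widehat{\bm\rho}^{\otimes k}$ is still biased for $\rho^{\otimes k}$, because its $k$ factors share the same noise. For Gaussian noise there is a classical remedy, which is to run the heat equation backwards. To apply it, we first convert the outcome of Keyl's measurement into a matrix whose noise is Gaussian in a suitable sense. For a matrix $Z\in\C^{d\times\ell}$, write
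\begin{equation*}
f_O(Z)=\tr\big(O\cdot(ZZ^\dagger)^{\otimes k}\big),\qquad\Delta=\sum_{j,i}\frac{\partial^2}{\partial Z_{ji}\,\partial\overline Z_{ji}}.
\end{equation*}
Since $f_O$ is a polynomial, $e^{-\Delta}f_O$ is given by a finite sum.

\begin{definition}[Order-$k$ debiased Keyl's algorithm]\label{def:alg}
Suppose we are given $n\ge k$ copies of $\rho$.
\begin{enumerate}
\item Perform Keyl's measurement to obtain a Young diagram $\blambda\vdash n$ and a unitary $\bm U\in U(d)$. Let $\ell=\ell(\blambda)$ be the number of rows of $\blambda$.
\item Let $\bm R\in\C^{d\times\ell}$ have independent entries, which are zero below the diagonal and standard complex Gaussians above it. On the diagonal, $\bm R_{ii}>0$ and $\bm R_{ii}^2\sim\mathrm{Gamma}(\blambda_i+d-i+1)$.
\item Output the Hermitian matrix $\est$ which satisfies, for all Hermitian $O$,
\begin{equation*}
\tr(O\cdot\est)=\frac{(n-k)!}{n!}\cdot\E_{\bm R}\big[(e^{-\Delta}f_O)(\bm U\bm R)\big].
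\end{equation*}
\end{enumerate}
\end{definition}

For example, when $k=1$ the output is $\bm U\cdot(\E[\bm R\bm R^\dagger]-\ell\cdot I)\cdot\bm U^\dagger/n$. Its eigenvalues are $(\blambda_i+d-2i+1)/n$ for $i\le\ell$ and $-\ell/n$ for $i>\ell$. This is the rank-$\ell$ box donation estimator of~\cite[Section 3.3]{PSW25}.

\begin{theorem}[The estimator is unbiased]\label{thm:unbiased}
We have $\E[\est]=\rho^{\otimes k}$. In addition, $\tr(\est)=1$ always.
\end{theorem}

The next theorem is the heart of the upper bound. Although $O$ acts on a space of dimension $d^k$, only the first power of $d$ appears in it.

\begin{theorem}[Moments of the estimator]\label{thm:moments}
There are universal constants $c,C>0$ such that the following holds. Let $O$ be a $k$-copy observable, let $p\ge2$ be even, and let $\ell_0\ge1$. Suppose that
\begin{equation*}
\eta=\sqrt{\frac{pk}{n}}+\frac{k\sqrt{pd\ell_0}}{n}\le c.
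\end{equation*}
Then
\begin{equation*}
\E\Big[\big(\tr(O\cdot\est)-\tr(O\cdot\rho^{\otimes k})\big)^p\cdot1[\ell(\blambda)\le\ell_0]\Big]\le(C\eta)^p.
\end{equation*}
\end{theorem}

\subsection{Application 1: simulating algorithms with quantum memory}

Our first application is a generic simulation of quantum algorithms from classical data. The algorithm being simulated may use ancillas, adaptivity, and entanglement across all of its copies.

\begin{corollary}[One measurement for all algorithms]\label{cor:simulate}
Let $\mathcal A$ be any algorithm which uses at most $k$ copies of a rank-$r$ state and has $M$ possible outputs. Given the outcome of Keyl's measurement on
\begin{equation*}
n=O\Big(\frac{kM}{\epsilon^2}+\min\Big\{\frac{k\sqrt{rdM}}{\epsilon},\Big(\frac{k^2dM}{\epsilon^2}\Big)^{2/3}\Big\}\Big)
\end{equation*}
copies, one can compute the output distribution of $\mathcal A$ to total variation distance $\epsilon$ with probability $0.99$.
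\end{corollary}

In particular, every $k$-copy property tester can be replaced by classical post-processing of Keyl's measurement on $O(k\sqrt{rd})$ copies.

\subsection{Application 2: joint tests with classical messages}

Suppose that two labs hold copies of states $\rho$ and $\rho'$ and cannot exchange qubits. Anshu, Landau, and Liu~\cite{ALL22} showed that for pure states, simulating the SWAP test to error $\epsilon$ takes $\Theta(\sqrt d/\epsilon+1/\epsilon^2)$ copies. We extend their upper bound to every joint test.

\begin{theorem}[Two labs]\label{thm:labs}
Let $\rho,\rho'\in\C^{d\times d}$ have rank at most $r$, and let $n$ be a sufficiently large constant multiple of the expression in~\eqref{eq:main}. Suppose each lab performs Keyl's measurement on $n$ copies of its state and sends the outcome to a referee. Given any Hermitian $O_1,\dots,O_m$ with $\norm{O_i}_\infty\le1$, the referee can estimate every $\tr(O_i\cdot\rho^{\otimes k}\otimes\rho'^{\otimes k})$ to error $\epsilon$, with probability at least $0.98$.
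\end{theorem}

\subsection{Technical overview}

\paragraph{The upper bound.}
The matrix $\bm U\bm R$ is distributed as the outcome of heterodyne detection on a state of $n$ bosons in $D=d\cdot\ell(\blambda)$ modes. This fact appears in work of Rubin~\cite[Theorem 2.33]{Rub26}, and the bosonic state is a close relative of the quasi-purification of~\cite{PSTW25}. The state need not be a mixture of product states, so we need bounds which hold in operator norm.

We first trade $f_O$ for a bounded function which gives the same estimator. Wick's theorem then writes the $p$-th moment as a sum of tensor networks on $p$ vertices, with no self-loops, in which each wire has weight $O(k/n)$. An acyclic network is just a product of operators, and so its norm does not depend on $D$. A wire which runs backwards in the vertex order can cost a factor of $D$. The vertices act on different registers, though, so we are free to reverse their order. Hence at most half of the wires need to be paid for, and this is the source of the square root.

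\paragraph{The lower bound.}
We hide a faint signal, of weight about $1/k$, behind a bright random background of rank $r$. The observable knows the support of the background. It filters the background out and examines the first copy which survives. The measurement does not know the background, and we show that this costs it dearly.

The difficulty is that the background is revealed to the decoder later, and it is strongly correlated with the measurement outcome. We therefore have to bound a Fisher information conditioned on the background, for an arbitrary POVM. We do so with a fourth-order integration by parts identity. Its error terms are controlled by the complex analytic structure of the likelihood, by the length of the first row of the Young diagram, and by the dissipation of Fisher information along the heat flow. The calculation is in the spirit of Carlen's identities for the coherent state transform~\cite{Car91} and Villani's proof of the concavity of entropy power~\cite{Vil00}. We pass from Fisher information to mutual information with a log-Sobolev inequality, following~\cite{ALPC19,KLMR26}, and we hide the relevant observable in a list of decoys, as in~\cite{Sve26}.

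\subsection{Open problems}

\begin{enumerate}
\item \textbf{(Efficient post-processing)} Our bounds concern samples only. For which observables can $\tr(O\cdot\est)$ be approximated in time polynomial in $n$ and $d$?
\item \textbf{(Queries)} What is the price of measuring first when the unknown object is a unitary, and the question is the acceptance probability of an adaptive $k$-query algorithm?
\item \textbf{(Interaction)} Can Theorem~\ref{thm:labs} be improved for mixed states if the labs know the observable in advance and may interact?
\end{enumerate}

\subsection{Paper organization}

\begin{itemize}
\item[$\circ$] The rest of Part I contains preliminaries and the proof of Theorem~\ref{thm:unbiased}.
\item[$\circ$] Part II derives the upper bound in Theorem~\ref{thm:main} and Corollary~\ref{cor:simulate}, using Theorem~\ref{thm:moments} as a black box.
\item[$\circ$] Part III proves Theorem~\ref{thm:moments} and extends it to two labs.
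\item[$\circ$] Part IV proves the lower bound. It does not depend on Parts II and III.
\end{itemize}

\section{Preliminaries}

Random variables are written in \textbf{boldface}, and logarithms are natural. The letters $c$ and $C$ denote positive universal constants which may change from line to line. We write $\norm\cdot$ for the Euclidean or Frobenius norm and $\norm\cdot_\infty$ for the operator norm.

A \emph{standard Gaussian} $\bm g\in\C^D$ has independent circularly symmetric entries with $\E|\bm g_a|^2=1$. We write $\gamma_v$ for the density of $\sqrt v\cdot\bm g$. With $\partial_a=\partial/\partial z_a$, $\dbar_a=\partial/\partial\bar z_a$, and $\Delta=\sum_a\partial_a\dbar_a$, we have $\partial_v\gamma_v=\Delta\gamma_v$. Hence $\E h(z+\bm g)=(e^\Delta h)(z)$ for every polynomial $h$ in $z$ and $\bar z$. If $\mathcal P(\pi)$ permutes tensor factors according to $\pi$, then
\begin{equation}\label{eq:gauss}
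\E\ketbra{\bm g}^{\otimes t}=\sum_{\pi\in S_t}\mathcal P(\pi),\qquad\E\norm{\bm g}^{2t}=D(D+1)\cdots(D+t-1).
\end{equation}
We also use the bound $\E\norm{\bm G}_\infty^2\le Cd$ for a standard Gaussian $d\times r$ matrix with $r\le d$~\cite[Section 4.4]{Ver18}.

\subsection{Keyl's measurement}

We follow the notation of~\cite[Sections 2 and 3]{PSW25}. Schur--Weyl duality gives a decomposition $(\C^d)^{\otimes n}\cong\bigoplus_\lambda\mathrm{Sp}_\lambda\otimes V^d_\lambda$, which can be realized by a real orthogonal change of basis. Under it, $M^{\otimes n}=\bigoplus_\lambda I\otimes\nu_\lambda(M)$ for any matrix $M$, square or rectangular. We write $\Pi_\lambda$ for the projector onto the $\lambda$-subspace and $\ket{T^\lambda}$ for the highest weight vector. If $\mathrm{pm}_i$ denotes the $i$-th leading principal minor, then for positive semidefinite $M$,
\begin{equation}\label{eq:minors}
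\bra{T^\lambda}\nu_\lambda(M)\ket{T^\lambda}=\prod_{i\le\ell(\lambda)}\mathrm{pm}_i(M)^{\lambda_i-\lambda_{i+1}}.
\end{equation}
\emph{Weak Schur sampling} is the measurement $\{\Pi_\lambda\}$. \emph{Keyl's measurement} performs weak Schur sampling to get $\blambda$. It then returns a unitary $\bm U$ whose density with respect to the Haar measure, given $\blambda=\lambda$, is proportional to $\bra{T^\lambda}\nu_\lambda(U^\dagger\rho U)\ket{T^\lambda}$.

\begin{fact}[{\cite[Lemma 6.2]{PSW25}, \cite[Theorem 1.4]{OW17}}]\label{fact:rows}
Weak Schur sampling on $\rho^{\otimes n}$ satisfies $\E\ell(\blambda)\le2\sqrt n$ and $\E\blambda_1\le n\norm\rho_\infty+2\sqrt n$. In addition, $\ell(\blambda)\le\operatorname{rank}(\rho)$ always.
\end{fact}

\subsection{Coherent states and heterodyne detection}

The \emph{Fock space} is the direct sum of the symmetric subspaces, $\Fock=\bigoplus_{N\ge0}\vee^N\C^D$. The \emph{coherent states}
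\begin{equation*}
\ket{\coh(z)}=e^{-\norm z^2/2}\bigoplus_{N\ge0}\frac{z^{\otimes N}}{\sqrt{N!}},\qquad z\in\C^D,
\end{equation*}
are unit vectors with dense span. For a state $\sigma$ on $\vee^n\C^D$, the \emph{heterodyne distribution} $\Het(\sigma)$ has density $\gamma_1(y)\cdot\bra{y^{\otimes n}}\sigma\ket{y^{\otimes n}}/n!$. Under it, $\norm{\bm y}^2\sim\mathrm{Gamma}(n+D)$ is independent of $\bm y/\norm{\bm y}$.

\begin{lemma}\label{lem:het}
Let $h:\C^D\to\C$ have polynomial growth. Suppose that the part of the power series of $e^{\norm z^2}\E h(z+\bm g)$ with degree $n$ in both $z$ and $\bar z$ equals $\bra{z^{\otimes n}}X\ket{z^{\otimes n}}/n!$. Then
\begin{equation*}
\E_{\bm y\sim\Het(\sigma)}h(\bm y)=\tr(\sigma X)
\end{equation*}
for every state $\sigma$ on $\vee^n\C^D$. In particular, this conclusion holds if $\E h(z+\bm g)=\bra{\coh(z)}X\ket{\coh(z)}$ for a bounded operator $X$ on $\Fock$.
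\end{lemma}

\begin{proof}
We have $e^{\norm z^2}\E h(z+\bm g)=\E[h(\bm g)\cdot|e^{\langle z,\bm g\rangle}|^2]$. The part of degree $(n,n)$ is therefore $\bra{z^{\otimes n}}X'\ket{z^{\otimes n}}/n!$, where $X'=\E[h(\bm g)\ketbra{\bm g}^{\otimes n}]/n!$. An operator on $\vee^n\C^D$ is determined by this polynomial. Hence $\tr(\sigma X)=\tr(\sigma X')$, which is the mean of $h$ under $\Het(\sigma)$.
\end{proof}

\subsection{Haar random unitaries and information}

For a nonnegative random variable $\bm F$, let $\Ent(\bm F)=\E[\bm F\log\bm F]-\E[\bm F]\log\E[\bm F]$. We give $U(d)$ the metric induced by the Frobenius norm.

\begin{fact}[\cite{MM13}]\label{fact:lsi}
Let $\bm W\in U(d)$ be Haar random. If $F\ge0$ and $\sqrt F$ is Lipschitz, then
\begin{equation*}
\Ent(F(\bm W))\le\frac Cd\cdot\E\frac{\norm{\nabla F(\bm W)}^2}{F(\bm W)}.
\end{equation*}
If $f$ is real and $K$-Lipschitz, then $\Pr[|f(\bm W)-\E f(\bm W)|\ge x]\le2e^{-cdx^2/K^2}$.
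\end{fact}

\begin{lemma}[Hidden index]\label{lem:fano}
Let $\bm W_1,\dots,\bm W_m$ be i.i.d., with $m\ge2$, and let $\bm J\in[m]$ be uniform and independent of them. Let the data $\bm Y$ be generated from $\bm W_{\bm J}$ alone. If $\bm J$ can be recovered from $(\bm Y,\bm W_1,\dots,\bm W_m)$ with probability $0.9$, then $I(\bm W_{\bm J};\bm Y)\ge0.4\log m$.
\end{lemma}

\begin{proof}
We have $I(\bm W_{\bm J};\bm Y)=I(\bm J,\bm W_1,\dots,\bm W_m;\bm Y)\ge I(\bm J;\bm Y\mid\bm W_1,\dots,\bm W_m)$. By Fano's inequality, this is at least $0.9\log m-0.33\ge0.4\log m$.
\end{proof}

\section{The order-$k$ debiased Keyl's algorithm}

In this section, we prove Theorem~\ref{thm:unbiased}. Given $\blambda=\lambda$, write $\ell=\ell(\lambda)$ and $D=d\ell$. We identify a matrix $Z\in\C^{d\times\ell}$ with the vector $z=\sum_{j,i}Z_{ji}\ket j\otimes\ket i\in\C^D$. An operator on copies of $\C^d$ acts on copies of $\C^d\otimes\C^\ell$ by leaving the second factors alone. With these conventions, $f_O(Z)=\bra{z^{\otimes k}}O\ket{z^{\otimes k}}$. We include a proof of the following known fact for completeness.

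\begin{lemma}[Keyl's measurement as heterodyne detection; see~{\cite[Theorem 2.33]{Rub26}}]\label{lem:keyl}
Given $\blambda=\lambda$, the matrix $\bm Y=\bm U\bm R$ is distributed as $\Het(\sigma_\lambda)$. Here $\sigma_\lambda$ is a state on $\vee^n(\C^d\otimes\C^\ell)$ whose marginal on $(\C^d)^{\otimes n}$ is $\Pi_\lambda\rho^{\otimes n}/\tr(\Pi_\lambda\rho^{\otimes n})$.
\end{lemma}

\begin{proof}
Apply Schur--Weyl duality to both $(\C^d)^{\otimes n}$ and $(\C^\ell)^{\otimes n}$. Let $\sigma_\lambda$ be the tensor product of the maximally entangled state on $\mathrm{Sp}_\lambda\otimes\mathrm{Sp}_\lambda$, the state $\nu_\lambda(\rho)/\tr\nu_\lambda(\rho)$ on $V_\lambda^d$, and $\ketbra{T^\lambda}$ on $V_\lambda^\ell$. The maximally entangled vector is fixed by simultaneous permutations, so $\sigma_\lambda$ is supported on the symmetric subspace. Its marginal is as claimed.

The vector $y^{\otimes n}$ corresponds to the matrix $Y^{\otimes n}$. Hence $\bra{y^{\otimes n}}\sigma_\lambda\ket{y^{\otimes n}}$ is proportional to $\bra{T^\lambda}\nu_\lambda(Y^\dagger\rho Y)\ket{T^\lambda}$. If $Y=UR$ with $R$ upper triangular, then by~\eqref{eq:minors} this equals
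\begin{equation*}
\bra{T^\lambda}\nu_\lambda(U^\dagger\rho U)\ket{T^\lambda}\cdot\prod_{i\le\ell}|R_{ii}|^{2\lambda_i}.
\end{equation*}
By the QR decomposition, a standard Gaussian matrix is distributed as a Haar random unitary times an independent triangular matrix. The triangular factor is as in Definition~\ref{def:alg}, with $0$ in place of each $\lambda_i$. Reweighting the two factors by the displayed product gives the laws of $\bm U$ and $\bm R$.
\end{proof}

Say that a continuous function $h$ of polynomial growth has \emph{spherical degree $k$} if, on each sphere about the origin, it agrees with $\bra{y^{\otimes k}}X\ket{y^{\otimes k}}$ for some matrix $X$. Any linear combination of homogeneous polynomials of degrees $(j,j)$ with $j\le k$ has this property. The next lemma lets us switch between such functions without changing the estimator.

\begin{lemma}\label{lem:unique}
Let $h$ and $h'$ have spherical degree $k\le n$. Suppose they have the same mean under $\Het(\sigma)$ for every state $\sigma$ on $\vee^n\C^D$. Then $\E_{\bm R}h(U\bm R)=\E_{\bm R}h'(U\bm R)$ for every $U\in U(d)$.
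\end{lemma}

\begin{proof}
For a unit vector $u$, let $\delta(u)=\E(h-h')(\sqrt{\bm x}\cdot u)$, where $\bm x\sim\mathrm{Gamma}(n+D)$. Then $\delta$ lies in the span of the functions $\bra{u^{\otimes n}}\sigma\ket{u^{\otimes n}}$. By assumption it is orthogonal to all of them, so $\delta=0$. Finally, the squared moduli of the nonzero entries of $\bm R$ are independent Gamma variables whose shapes sum to $n+D$. Hence $\norm{\bm R}^2\sim\mathrm{Gamma}(n+D)$ is independent of $\bm R/\norm{\bm R}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
Let $h_O=\frac{(n-k)!}{n!}\cdot e^{-\Delta}f_O$, so that $\E h_O(z+\bm g)=\frac{(n-k)!}{n!}\cdot f_O(z)$. Lemma~\ref{lem:het} applies with $X=O\otimes I$ and gives
\begin{equation}\label{eq:mean}
\E_{\bm y\sim\Het(\sigma)}h_O(\bm y)=\tr(\sigma\cdot O\otimes I).
\end{equation}
Take $\sigma=\sigma_{\blambda}$ and average over $\blambda$. By Lemma~\ref{lem:keyl}, the marginals average to $\rho^{\otimes n}$, and so $\E\tr(O\cdot\est)=\tr(O\cdot\rho^{\otimes k})$. For the trace, apply Lemma~\ref{lem:unique} to $h_I$ and the constant function $1$.
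\end{proof}

\part{Applications}

\section{Classical shadows for $k$-copy observables}\label{sec:upper}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
First suppose that $\log(2m)\le rd$. We output $\widehat{\bm o}_i=\tr(O_i\cdot\est)$. Let $p=O(L)$ be the smallest even integer which is at least $\log(200m)$, and let $\ell_0=\min\{r,400\sqrt n\}$. By Fact~\ref{fact:rows}, $\ell(\blambda)\le\ell_0$ except with probability $0.005$. By Theorem~\ref{thm:moments} and Markov's inequality,
\begin{equation*}
\Pr\big[|\widehat{\bm o}_i-\tr(O_i\cdot\rho^{\otimes k})|>eC\eta\text{ and }\ell(\blambda)\le\ell_0\big]\le e^{-p}\le\frac{0.005}m.
\end{equation*}
So it suffices to make $\eta$ a small multiple of $\epsilon$. The first term of $\eta$ is small enough once $n\ge CkL/\epsilon^2$. The second is small enough once either $n\ge Ck\sqrt{rdL}/\epsilon$ or $n^{3/4}\ge Ck\sqrt{dL}/\epsilon$.

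Now suppose that $\log(2m)>rd$. By~\cite[Theorem 1.6]{PSW25}, Keyl's measurement on $O(k\cdot rd/\epsilon^2)$ copies yields a state $\widetilde{\bm\rho}$ within Bures distance $\epsilon/(2\sqrt k)$ of $\rho$, with probability $0.99$. Fidelity is multiplicative, so the $k$-th tensor powers are within Bures distance $\epsilon/2$. Hence $\norm{\widetilde{\bm\rho}^{\otimes k}-\rho^{\otimes k}}_1\le\epsilon$, and we may output $\tr(O_i\cdot\widetilde{\bm\rho}^{\otimes k})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simulate}]
The algorithm is described by an $M$-outcome POVM on $\rho^{\otimes k}$, so each of the $2^M$ sets of outcomes corresponds to a $k$-copy observable. Estimate all of these to error $\epsilon/2$. Output any distribution which agrees with every estimate to within $\epsilon/2$.
\end{proof}

\part{The moments of the estimator}

\section{Proof of the moment bound}\label{sec:moments}

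In this section, we prove Theorem~\ref{thm:moments}. Since $\tr(\est)=1$, subtracting a multiple of the identity from $O$ does not change the error. We may therefore assume that
\begin{equation*}
\tr(O\cdot\rho^{\otimes k})=0\qquad\text{and}\qquad\norm O_\infty\le2.
\end{equation*}
The first of these assumptions is used only in Section~\ref{sec:finish}. Until then, we fix $\lambda$ with $\ell(\lambda)\le\ell_0$. Set $D=d\cdot\ell(\lambda)$, $s=2k/n$, and $\zeta=2\eta$. We may assume that $\zeta\le1/2$, and we have
\begin{equation}\label{eq:zeta}
ps\le\zeta^2\le1/4,\qquad ps^2D\le\zeta^2.
\end{equation}

\subsection{A bounded replacement for $f_O$}

For $N\ge k$, let $\overline O_N$ be the average of $O\otimes I^{\otimes(N-k)}$ over all permutations of the $N$ registers. For $N<k$, let $\overline O_N=0$. Then $\overline O=\bigoplus_N\overline O_N$ is an operator on $\Fock$ of norm at most $2$. Define
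\begin{equation}\label{eq:f}
f(z)=\bra{\coh(\sqrt sz)}\overline O\ket{\coh(\sqrt sz)}=f_O(z)\cdot\int_0^s\frac{t^{k-1}}{(k-1)!}e^{-t\norm z^2}\,dt.
\end{equation}
The second equality is the usual relation between Poisson and Gamma tails. For $\tau\in[0,1]$, let $\beta_\tau(N)=\Pr[\mathrm{Binomial}(N,\tau)\ge k]$. Thinning a Poisson variable by $\tau$ gives
\begin{equation}\label{eq:thin}
\bra{\coh(\sqrt\tau z)}\overline O\ket{\coh(\sqrt\tau z)}=\bra{\coh(z)}\Big(\bigoplus_N\beta_\tau(N)\cdot\overline O_N\Big)\ket{\coh(z)}.
\end{equation}

We undo the heat flow on $f$ by adding imaginary noise. Regard $f$ as an entire function $f(\bar z,z)$ of two independent vector variables, and set
\begin{equation*}
h(y)=\E f(\bar y+\ii\bar{\bm g},\,y+\ii\bm g)=\int_0^s\frac{t^{k-1}}{(k-1)!}\cdot\frac{e^{-t\norm y^2/(1-t)}}{(1-t)^D}\cdot\big(e^{-\Delta/(1-t)}f_O\big)\Big(\frac y{1-t}\Big)\,dt.
\end{equation*}
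The second expression comes from completing the square. It shows that $h$ is real and has spherical degree $k$.

Let $\bm g,\bm g_1,\dots,\bm g_p$ be independent standard Gaussians. Put $\bm\xi_i=\bm g+\ii\bm g_i$ and $\bm\xi_i'=\bar{\bm g}+\ii\bar{\bm g}_i$. By the definition of $h$,
\begin{equation}\label{eq:replicas}
\E h(z+\bm g)^p=\E\prod_{i=1}^pf(\bar z+\bm\xi_i',\,z+\bm\xi_i).
\end{equation}
The entries of these vectors are jointly Gaussian, and their only nonzero pair moments are
\begin{equation}\label{eq:cov}
\E[\bm\xi_{i,a}\cdot\bm\xi'_{j,a}]=1\quad\text{for $i\ne j$ and $a\in[D]$.}
\end{equation}
By~\eqref{eq:f}, the Taylor series of the $i$-th factor in~\eqref{eq:replicas} is dominated in absolute value by a polynomial times $\exp(3s(\norm z^2+\norm{\bm g}^2+\norm{\bm g_i}^2))$. Since $3ps<1$, we may take expectations term by term. If we do this with a single factor, then only the constant term survives, and so $\E h(z+\bm g)=f(z)$.

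\begin{lemma}\label{lem:replace}
We have $\tr(O\cdot\est)=\E_{\bm R}[h(\bm U\bm R)]/\beta_s(n)$, and $\beta_s(n)\ge1/2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:thin} and Lemma~\ref{lem:het}, the mean of $h$ under $\Het(\sigma)$ is $\beta_s(n)\cdot\tr(\sigma\cdot O\otimes I)$. The first claim now follows from~\eqref{eq:mean} and Lemma~\ref{lem:unique}. A $\mathrm{Binomial}(n,s)$ variable has mean $2k$ and variance at most $2k$. So Chebyshev's inequality gives $1-\beta_s(n)\le2k/(k+1)^2\le1/2$.
\end{proof}

\subsection{Expanding into networks}

We will divide the $n$ bosons into $p$ shares, one for each factor in~\eqref{eq:replicas}. The next lemma says that the Taylor coefficients of $f$ are expectations of small operators on one share.

\begin{lemma}\label{lem:taylor}
There are operators $X_{a,b}:\Fock\otimes(\C^D)^{\otimes b}\to\Fock\otimes(\C^D)^{\otimes a}$ such that
\begin{equation*}
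f(z+\xi)=\sum_{a,b\ge0}\bra{\coh(z/\sqrt p)\otimes\xi^{\otimes a}}X_{a,b}\ket{\coh(z/\sqrt p)\otimes\xi^{\otimes b}},\qquad\norm{X_{a,b}}_\infty\le\frac{2\cdot(3s)^{(a+b)/2}}{\sqrt{a!\,b!}}.
\end{equation*}
Moreover, $X_{0,0}=\bigoplus_N\beta_{ps}(N)\cdot\overline O_N$.
\end{lemma}

\begin{proof}
Let $\tau=ps$. Let $\mathcal B$ be the beam splitter, which is the unitary on $\Fock\otimes\Fock$ given by
\begin{equation*}
\coh(x)\otimes\coh(y)\mapsto\coh(\sqrt\tau x+\sqrt{1-\tau}y)\otimes\coh(\sqrt\tau y-\sqrt{1-\tau}x).
\end{equation*}
Set $A=\mathcal B^\dagger(\overline O\otimes I)\mathcal B$ and $\theta=\sqrt{s/(1-\tau)}$. Then $f(z+\xi)$ is the expectation of $A$ in the state $\coh(z/\sqrt p)\otimes\coh(\theta\xi)$. Let $A_{a,b}$ be the block of $A$ which maps $b$ bosons in the second factor to $a$ bosons, extended by zero off the symmetric subspace. It has norm at most $2$. Expanding $\coh(\theta\xi)$, including the normalization $e^{-\theta^2\norm\xi^2}$, gives the claimed series with
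\begin{equation*}
X_{a,b}=\theta^{a+b}\sum_{j\le\min\{a,b\}}\frac{(-1)^j}{j!\sqrt{(a-j)!\,(b-j)!}}\cdot A_{a-j,b-j}\otimes I^{\otimes j}.
\end{equation*}
By Cauchy--Schwarz,
\begin{equation*}
\norm{X_{a,b}}_\infty\le\frac{2\theta^{a+b}}{\sqrt{a!\,b!}}\sum_j\sqrt{\binom aj\binom bj}\le\frac{2\cdot(2\theta^2)^{(a+b)/2}}{\sqrt{a!\,b!}},
\end{equation*}
and $2\theta^2\le3s$. The formula for $X_{0,0}$ is~\eqref{eq:thin}.
\end{proof}

A \emph{type} assigns a pair $(a_i,b_i)$ to each vertex $i\in[p]$. We picture vertex $i$ as the operator $X_{a_i,b_i}$, acting on its own copy of $\Fock$, with $a_i$ \emph{outputs} and $b_i$ \emph{inputs} of dimension $D$. The \emph{support} of the type is the set $S$ of vertices with $(a_i,b_i)\ne(0,0)$. A \emph{wiring} $\pi$ is a bijection from the set of all outputs to the set of all inputs. It is \emph{loopless} if no wire joins a vertex to itself. Contracting the indices along each wire produces an operator $\Net(\pi)$ on $\Fock^{\otimes S}$. Define
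\begin{equation*}
\mathcal N_S=\sum_{\text{types with support }S}\ \sum_{\pi\text{ loopless}}\Net(\pi),\qquad\mathcal N_\emptyset=1.
\end{equation*}

\begin{lemma}[Network Lemma]\label{lem:network}
If $\zeta$ is at most a small universal constant, then the sum over types converges in operator norm, and $\norm{\mathcal N_S}_\infty\le(C\zeta)^{|S|}$.
\end{lemma}

We defer the proof to Section~\ref{sec:network} and first show how it gives the theorem.

\subsection{Completing the proof}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Let $\Split:\Fock\to\Fock^{\otimes p}$ be the isometry $\coh(z)\mapsto\coh(z/\sqrt p)^{\otimes p}$. Comparing terms of degree $n$ shows that for $\psi\in\vee^n\C^D$,
\begin{equation}\label{eq:split}
\Split\cdot\psi=\bigoplus_{N_1+\dots+N_p=n}\sqrt{\frac{n!}{p^n\,N_1!\cdots N_p!}}\cdot\psi,
\end{equation}
where each summand views $\psi$ as an element of $\bigotimes_i\vee^{N_i}\C^D$.

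Substitute Lemma~\ref{lem:taylor} into~\eqref{eq:replicas} and apply Wick's theorem. By~\eqref{eq:cov}, the surviving pairings are exactly the loopless wirings. Hence
\begin{equation*}
\E h(z+\bm g)^p=\bra{\coh(z)}\Split^\dagger\Big(\sum_{S\subseteq[p]}\mathcal N_S\otimes X_{0,0}^{\otimes([p]\setminus S)}\Big)\Split\ket{\coh(z)}.
\end{equation*}
By Lemmas~\ref{lem:het},~\ref{lem:keyl}, and~\ref{lem:network} and Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E[h(\bm Y)^p\mid\blambda=\lambda]\le\sum_{S\subseteq[p]}(C\zeta)^{|S|}\cdot\sqrt{m_\lambda([p]\setminus S)},
\end{equation}
where $m_\lambda(T)$ is the expectation of $(X_{0,0}^2)^{\otimes T}$ in the state $\Split\cdot\sigma_\lambda\cdot\Split^\dagger$.

The quantity $m_\lambda(T)$ is defined and nonnegative for every $\lambda$, including those with $\ell(\lambda)>\ell_0$. By~\eqref{eq:split}, it depends only on the marginal of $\sigma_\lambda$ on $(\C^d)^{\otimes n}$. These marginals average to $\rho^{\otimes n}$. So if $(\bm N_1,\dots,\bm N_p)$ is multinomial, then
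\begin{equation*}
\E m_{\blambda}(T)=\E\prod_{i\in T}\beta_{ps}(\bm N_i)^2\cdot\tr\big(\rho^{\otimes\bm N_i}\cdot\overline O_{\bm N_i}^2\big).
\end{equation*}
We bound each factor using Hoeffding's representation of a U-statistic~\cite{Hoe63}. For $N\ge k$, consider the mean of $\lfloor N/k\rfloor$ copies of $O$ placed on disjoint registers. Since $\tr(O\cdot\rho^{\otimes k})=0$, its second moment is at most $4/\lfloor N/k\rfloor\le8k/N$. The operator $\overline O_N$ is an average of permuted versions of this mean, so by convexity the same bound holds for $\overline O_N$. In addition, Markov's inequality gives $\beta_{ps}(N)^2\le\beta_{ps}(N)\le Nps/k$. Each factor is therefore at most $8ps$, and $\E m_{\blambda}(T)\le(8\zeta^2)^{|T|}$.

Averaging~\eqref{eq:cs} and using the concavity of the square root, we get
\begin{equation*}
\E\big[h(\bm Y)^p\cdot1[\ell(\blambda)\le\ell_0]\big]\le\sum_{S\subseteq[p]}(C\zeta)^{|S|}(\sqrt8\zeta)^{p-|S|}\le(C\eta)^p.
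\end{equation*}
The theorem follows from Lemma~\ref{lem:replace} and Jensen's inequality.
\end{proof}

\subsection{Proof of the Network Lemma}\label{sec:network}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
Fix a type with support $S\ne\emptyset$. It has no wirings unless $\sum_ia_i=\sum_ib_i$. Call this common value $q$, and note that $|S|\le2q$. Our goal is to show that
\begin{equation}\label{eq:goal}
\Big\lVert\sum_{\pi\text{ loopless}}\Net(\pi)\Big\rVert_\infty\le C^q\cdot\zeta^{\max\{q,|S|\}}.
\end{equation}
This suffices. There are at most $4^{q+|S|}\le64^q$ types with given $S$ and $q$, and for a constant $C\ge2$ with $C\zeta\le1/2$ we have $\sum_{q\ge1}C^q\zeta^{\max\{q,|S|\}}\le3(C\zeta)^{|S|}$.

\paragraph{Step 1: classifying the wires.}
Call a vertex of $S$ a \emph{source} if it has no inputs, a \emph{sink} if it has no outputs, and a \emph{middle} vertex otherwise. Call a wire \emph{outer} if it starts at a source or ends at a sink. In a loopless wiring, every other wire goes from a middle vertex $i$ to a middle vertex $j\ne i$. We call it \emph{up} if $j>i$ and \emph{down} if $j<i$.

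Label each output with the kind of wire that leaves it. This divides the loopless wirings into at most $3^q$ classes. Fix a nonempty class. Suppose it has $q_0$ outer wires and $q_1=q-q_0$ other wires. We claim that
\begin{equation}\label{eq:charge}
2q_0+q_1\ge\max\{q,|S|\}.
\end{equation}
The bound by $q$ is clear. For the bound by $|S|$, let each outer wire give $1$ to each of its endpoints, and let every other wire give $1/2$ to each. A source or sink meets an outer wire, and a middle vertex meets at least two wires. So every vertex of $S$ receives at least $1$.

By reversing the order on $[p]$ if necessary, we may assume that at most $q_1/2$ outputs are labeled down.

\paragraph{Step 2: removing the down wires.}
The class consists of all wirings in which each output satisfies the condition given by its label. For an output at vertex $i$ which is labeled down, write the condition on its endpoint $j$ as
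\begin{equation*}
1[j\text{ middle},\ j<i]=1[j\text{ middle}]-1[j=i]-1[j\text{ middle},\ j>i].
\end{equation*}
Call these three terms \emph{free}, \emph{loop}, and \emph{up}. Expanding the product writes the sum over our class as a signed combination of at most $3^q$ sums over wirings. In each of these, every output is labeled outer, up, free, or loop. The number $q'$ of free and loop outputs is at most $q_1/2$.

We split each such sum further. First, fix which inputs receive free wires, which receive loops, and which receive the remaining wires. There are at most $3^q$ ways to do this. Second, fix the outer and up wires. There are at most $(q-q')!\le q^{q-q'}$ ways to do this.

What is left is an unrestricted sum over the bijections within each of several groups. One group consists of all the free outputs and inputs. Each vertex contributes one more group, consisting of its loop outputs and inputs. By~\eqref{eq:gauss}, summing over the bijections of a group of size $t$ is the same as applying $\bra{\bm g}$ to its outputs, feeding $\ket{\bm g}$ to its inputs, and taking the expectation. We use an independent Gaussian for each group.

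Once the Gaussians are fixed, only outer and up wires remain. All of them go forward if we list the sources first, then the middle vertices in increasing order, and then the sinks. So the network is a composition of its vertex operators. Its norm is at most $\prod_{i\in S}\norm{X_{a_i,b_i}}_\infty$, times a factor of $\norm{\bm g}^{2t}$ for each group. Since $\E\norm{\bm g}^{2t}\le(D+q)^t$ and $q^{q-q'}(D+q)^{q'}=q^q(1+D/q)^{q'}$, the sum over our class has norm at most
\begin{equation}\label{eq:class}
9^q\cdot q^q\cdot\Big(1+\frac Dq\Big)^{q_1/2}\cdot\prod_{i\in S}\norm{X_{a_i,b_i}}_\infty.
\end{equation}

\paragraph{Step 3: collecting terms.}
By the multinomial theorem, $\prod_ia_i!\ge q!/|S|^q\ge(q/(e|S|))^q$, and likewise for the $b_i$. So Lemma~\ref{lem:taylor} bounds~\eqref{eq:class} by
\begin{equation*}
C^q\cdot(|S|s)^{q_0}\cdot\Big((|S|s)^2\Big(1+\frac Dq\Big)\Big)^{q_1/2}.
\end{equation*}
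Now we use~\eqref{eq:zeta} and $|S|\le\min\{p,2q\}$. They give $|S|s\le\zeta^2$ and
\begin{equation*}
(|S|s)^2(1+D/q)\le(ps)^2+2ps^2D\le3\zeta^2.
\end{equation*}
Hence the class contributes at most $C^q\zeta^{2q_0+q_1}$. Applying~\eqref{eq:charge} and summing over the classes proves~\eqref{eq:goal}.
\end{proof}

\section{Two labs}

\begin{proof}[Proof of Theorem~\ref{thm:labs}]
If $\log(2m)>rd$, then both labs use Bures distance tomography as in Section~\ref{sec:upper}. Otherwise, the referee evaluates each observable on the tensor product of the two labs' estimators. By the argument of Section~\ref{sec:upper}, it suffices to prove Theorem~\ref{thm:moments} for this product, on the event that both Young diagrams have at most $\ell_0$ rows.

Given the two diagrams, the pair $(\bm Y,\bm Y')$ is the heterodyne outcome of $\sigma_\lambda\otimes\sigma'_{\lambda'}$. We view this as a state on the Fock space of $\C^D\oplus\C^{D'}$, which is the tensor product of the two labs' Fock spaces. For $N,N'\ge k$, let $\overline O_{N,N'}$ be the average of $O\otimes I$ over permutations within each lab, and let it be zero otherwise. We repeat Section~\ref{sec:moments} with $\overline O=\bigoplus_{N,N'}\overline O_{N,N'}$ and with $D+D'\le2d\ell_0$ in place of $D$. There are two changes.

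First, when $O$ is a product across the two labs, the functions $f$ and $h$ are products of their one-lab versions. By linearity, the growth bounds and Lemma~\ref{lem:replace} hold for every $O$, with $\beta_s(n)^2\ge1/4$ in place of $\beta_s(n)$. The norm bounds in Lemmas~\ref{lem:taylor} and~\ref{lem:network} used only $\norm{\overline O}_\infty\le2$, so they are unchanged.

Second, we now have $X_{0,0}=\bigoplus_{N,N'}\beta_{ps}(N)\beta_{ps}(N')\cdot\overline O_{N,N'}$, and~\eqref{eq:split} applies to each lab separately. Let $N_*=\min\{N,N'\}$. There is room for $\lfloor N_*/k\rfloor$ disjoint copies of $O$, so the second moment of $\overline O_{N,N'}$ is at most $8k/N_*$. Also, $\beta_{ps}(N)^2\beta_{ps}(N')^2\le N_*ps/k$. So each factor in the last step is again at most $8ps$.
\end{proof}

\part{The lower bound}

Throughout this part, we fix a protocol which uses $n$ copies. A protocol for one observable can answer two observables with probability $0.98$. So we assume that $m\ge2$ and that the success probability is $0.98$, which changes $L$ by at most a factor of $2$. We write the POVM as $\{M_x\}$ and sum over its outcomes. For a general POVM, the sums become integrals against the finite measure $\tr M(dx)$.

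\section{The precision term}

\begin{proposition}\label{prop:precision}
Every protocol satisfies $n\ge ckL/\epsilon^2$.
\end{proposition}

\begin{proof}
Let $r'=\min\{r,\lfloor d/2\rfloor\}$ and $d'=d-r'$, so that $r'd'\ge rd/6$. Let $\delta=C_0\epsilon^2/k$ for a large constant $C_0$. We take $\epsilon_0$ small enough that $\delta\le1/(4k)$. For $W\in U(d')$, let $\widetilde W$ consist of its first $r'$ columns, and define
\begin{equation*}
\Psi_W=\frac1{\sqrt{r'}}\begin{pmatrix}\sqrt{1-\delta}\cdot I_{r'}\\\sqrt\delta\cdot\widetilde W\end{pmatrix},\qquad\rho_W=\Psi_W\Psi_W^\dagger,\qquad A_W=\begin{pmatrix}0&\widetilde W^\dagger\\\widetilde W&0\end{pmatrix}.
\end{equation*}
Then $\tr(A_{W'}\rho_W)=\alpha\cdot\operatorname{Re}\tr(\widetilde W'^\dagger\widetilde W)/r'$, where $\alpha=2\sqrt{\delta(1-\delta)}\le1/\sqrt k$.

Let $k'=2j+1$ be the largest odd integer which is at most $k$. Let $O_W$ be the observable which measures $k'$ copies with the POVM $\{(I\pm A_W)/2\}$ and reports the majority sign. Then $\tr(O_W\cdot\rho^{\otimes k})=\phi(\tr(A_W\rho))$, where $\phi$ is odd and
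\begin{equation*}
\phi'(b)=k'\binom{2j}j\Big(\frac{1-b^2}4\Big)^j.
\end{equation*}
This derivative is nonnegative on $[-1,1]$, and it is at least $c\sqrt k$ when $|b|\le1/\sqrt k$. So for large $C_0$, we have $\phi(\alpha)-\phi(\alpha/2)>2\epsilon$.

In particular, the protocol distinguishes $\rho_W$ from $\rho_{-W}$. Their purifications $\Psi_W$ and $\Psi_{-W}$ have overlap $1-2\delta$, and so $n\ge c/\delta$. This proves the proposition when $L$ is at most a constant.

For larger $L$, choose a list length $2\le m'\le m$ such that $\log m'$ is a small constant multiple of $L$, up to rounding. Draw Haar random $\bm W_1,\dots,\bm W_{m'}$ and a uniform index $\bm J$. Run the protocol on $\rho_{\bm W_{\bm J}}$ with the observables $O_{\bm W_i}$. For $i\ne\bm J$, the quantity $\operatorname{Re}\tr(\widetilde{\bm W}_i^\dagger\widetilde{\bm W}_{\bm J})/r'$ is a mean-zero, $(1/\sqrt{r'})$-Lipschitz function of $\bm W_i$. By Fact~\ref{fact:lsi}, all of these quantities are at most $1/2$, except with probability $2m'e^{-cr'd'}\le0.01$. So the largest estimate identifies $\bm J$ with probability at least $0.97$. If $\bm x$ denotes the measurement outcome, then Lemma~\ref{lem:fano} gives $I(\bm W_{\bm J};\bm x)\ge cL$.

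On the other hand, consider the path $e^{\ii tH}W$ for a Hermitian $H$. The Fisher information of any measurement on $n$ copies of a pure state $\Psi$ is at most $4n\norm{\dot\Psi}^2$~\cite{BC94}. Here this equals $4n\delta\norm{H\widetilde W}^2/r'$. An orthonormal basis of Hermitian matrices satisfies $\sum_HH^2=d'\cdot I$, so the total over all directions is at most $4n\delta d'$. Applying Fact~\ref{fact:lsi} to the probability of each outcome and summing gives $I(\bm W_{\bm J};\bm x)\le Cn\delta$. Hence $n\ge cL/\delta$.
\end{proof}

\section{The dimension term}

\begin{proposition}\label{prop:dimension}
There is a constant $0<c_1<1$ such that the following holds. If $r\le\min\{\sqrt n,d/8\}$ and $\log(2m)\le c_1\epsilon^2rd$, then $n\ge ck\sqrt{rd\log(2m)}/\epsilon$.
\end{proposition}

We first show how this completes the main theorem.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
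Proposition~\ref{prop:precision} gives the first term of~\eqref{eq:main}. If $d<8$, then that term dominates up to a constant. Otherwise, let $r_0=\min\{r,\lfloor\sqrt n\rfloor,\lfloor d/8\rfloor\}$, which is at least $c\min\{r,\sqrt n\}$. We claim that $n\ge ck\sqrt{r_0dL}/\epsilon$.

If $\log(2m)\le c_1\epsilon^2r_0d$, then this is Proposition~\ref{prop:dimension} applied at rank $r_0$. If not, then $L\ge c_1\epsilon^2r_0d$, and the claim follows from Proposition~\ref{prop:precision}. We conclude that either $n\ge ck\sqrt{rdL}/\epsilon$ or $n^{3/4}\ge ck\sqrt{dL}/\epsilon$.
\end{proof}

The rest of this section proves Proposition~\ref{prop:dimension}. Write $D=rd$, and note that $L=\log(2m)$ here. By taking $c_1$ and $\epsilon_0$ small, we may assume that $D$ and $n$ exceed any given constant. (For $n$, this uses Proposition~\ref{prop:precision}.)

\subsection{The hard instance}

Let $\Theta_0$ be diagonal, with $\lfloor d/2\rfloor$ entries equal to $+1$, the same number equal to $-1$, and one zero if $d$ is odd. For $W\in U(d)$, write $\Theta_W=W\Theta_0W^\dagger$. Set
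\begin{equation*}
v=\frac{4n}D,\qquad u=\frac n{25kD},\qquad\kappa=1100\epsilon\le1,\qquad\Lambda=\frac{C_2n}r,
\end{equation*}
where $C_2$ is a large constant. The instance has one more parameter $t\in[u,2u]$, which we choose later.

\begin{definition}[The experiment with hidden unitary $W$]\label{def:experiment}
\leavevmode
\begin{enumerate}
\item Draw a \emph{background} $\bm Z_0\in\C^{d\times r}$ from $\gamma_{v-t}$.
\item Independently, draw a \emph{signal} $\bm\Xi\in\C^{d\times r}$. Its columns are independent complex Gaussians with mean zero and covariance $\Sigma=t\cdot I+u\cdot(I+\kappa\Theta_W)$. Note that $uI\preceq\Sigma\preceq4uI$.
\item Set $\bm Z=\bm Z_0+\bm\Xi$ and $\bm\rho=\bm Z\bm Z^\dagger/\norm{\bm Z}^2$. Prepare $\bm N\sim\mathrm{Poisson}(\norm{\bm Z}^2)$ copies of $\bm\rho$, and perform weak Schur sampling on them to get $\blambda\vdash\bm N$.
\item If $\bm N<n$ or $\blambda_1>\Lambda$, set $\bm y=\bot$. Otherwise, apply the protocol's POVM to the first $n$ copies to get an outcome $\bm x$, and set $\bm y=(\blambda,\bm x)$.
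\item Output the data $(\bm y,\bm Z_0)$.
\end{enumerate}
\end{definition}

Since $\Pi_\lambda$ commutes with $\rho^{\otimes N}$, weak Schur sampling leaves the state unchanged on average over $\blambda$. Hence, for any fixed state and list of observables, the probability that $\bm y\ne\bot$ and the protocol errs is at most $0.02$.

We claim that $\Pr[\bm y=\bot]\le0.01$. The variable $\norm{\bm Z}^2$ has mean $(v+u)D\in[4n,4.04n]$ and variance $O(n^2/D)$. So with probability $0.995$ we have $\norm{\bm Z}^2\in[3n,5n]$, $\bm N\in[n,6n]$, and $\norm{\bm Z}_\infty^2\le Cvd$. In this case $\norm{\bm\rho}_\infty\le C/r$. By Fact~\ref{fact:rows} and $r\le\sqrt n$, the conditional mean of $\blambda_1$ is then at most $Cn/r$. The claim follows from Markov's inequality once $C_2$ is large.

\subsection{A successful protocol reveals information}

\begin{lemma}\label{lem:reveal}
Let $\bm W$ be Haar random. For every $t\in[u,2u]$, we have $I(\bm W;\bm y,\bm Z_0)\ge0.4\log m$.
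\end{lemma}

\begin{proof}
Draw Haar random $\bm W_1,\dots,\bm W_m$ and a uniform index $\bm J$, and run the experiment with $\bm W_{\bm J}$. Write $\bm\Theta_i=\Theta_{\bm W_i}$. Let $\bm P$ project onto the orthogonal complement of the column space of $\bm Z_0$. We give the protocol the observables
\begin{equation*}
\bm O_i=\sum_{j=1}^k(I-\bm P)^{\otimes(j-1)}\otimes\bm P\bm\Theta_i\bm P\otimes I^{\otimes(k-j)}.
\end{equation*}
The $k$ summands are supported on orthogonal subspaces, so $\norm{\bm O_i}_\infty\le1$. Since $\bm P\bm Z_0=0$, we have $\bm P\bm\rho\bm P=\bm X/\norm{\bm Z}^2$, where $\bm X=\bm P\bm\Xi\bm\Xi^\dagger\bm P$. Therefore
\begin{equation*}
\tr(\bm O_i\cdot\bm\rho^{\otimes k})=\bm\omega\cdot\tr(\bm\Theta_i\bm X),\qquad\text{where}\quad\bm\omega=\frac1{\norm{\bm Z}^2}\sum_{j=0}^{k-1}\big(1-\tr(\bm P\bm\rho)\big)^j.
\end{equation*}
With probability $0.99$, we have $\norm{\bm Z}^2\in[3n,5n]$, $\norm{\bm\Xi}^2\le5uD=n/(5k)$, and $\norm{\bm\Xi}_\infty^2\le Cud$. In this case $\tr(\bm P\bm\rho)\le1/(15k)$, and so $\bm\omega\ge k/(10n)$. Also, $\norm{\bm X}\le Cud\sqrt r$.

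\emph{The decoys.} For $i\ne\bm J$, the unitary $\bm W_i$ is independent of $\bm X$. As a function of $\bm W_i$, the trace $\tr(\bm\Theta_i\bm X)$ has mean zero and is $2\norm{\bm X}$-Lipschitz. By Fact~\ref{fact:lsi}, all of these traces are at most $Cu\sqrt{DL}$, except with further probability $0.01$.

\emph{The true index.} Write $\bm\Theta=\bm\Theta_{\bm J}$. Given $\bm\Theta$ and $\bm P$, the variable $\tr(\bm\Theta\bm X)$ has variance $r\cdot\tr((\bm P\bm\Theta\bm P\Sigma)^2)\le16u^2D$ and mean
\begin{equation*}
r(t+u)\cdot\tr(\bm\Theta\bm P)+ru\kappa\cdot\norm{\bm P\bm\Theta\bm P}^2.
\end{equation*}
Here $\norm{\bm P\bm\Theta\bm P}^2\ge d-1-2r\ge d/2$. The trace $\tr(\bm\Theta\bm P)=-\tr(\bm\Theta(I-\bm P))$ has mean zero and is $2\sqrt r$-Lipschitz in $\bm W_{\bm J}$, so its variance is $O(1)$ by Fact~\ref{fact:lsi}. Since $r\le\sqrt D$, we conclude that with probability $0.99$,
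\begin{equation*}
\tr(\bm\Theta\bm X)\ge u\kappa D/2-Cu\sqrt D.
\end{equation*}

Because $\log 4\le L\le c_1\epsilon^2D$, both error terms are at most $\epsilon uD$ when $c_1$ is small. So the true value for index $\bm J$ exceeds all of the others by at least
\begin{equation*}
\frac k{10n}\cdot uD\cdot\Big(\frac\kappa2-2\epsilon\Big)=\frac{548}{250}\cdot\epsilon>2\epsilon.
\end{equation*}
Adding up the failure probabilities, the largest estimate identifies $\bm J$ with probability at least $0.9$. This decoder uses only $(\bm y,\bm Z_0)$ and $\bm W_1,\dots,\bm W_m$, so Lemma~\ref{lem:fano} applies.
\end{proof}

\subsection{No measurement reveals much information}

For an outcome $y=(\lambda,x)\ne\bot$ with $\lambda\vdash N$, let $M_y=\Pi_\lambda(M_x\otimes I)\Pi_\lambda$. Identify $Z\in\C^{d\times r}$ with $z\in\C^D$ as before. The probability of $y$ given $\bm Z=Z$ is
\begin{equation}\label{eq:Q}
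Q_y(Z)=\frac{e^{-\norm Z^2}}{N!}\tr\big(M_y\cdot(ZZ^\dagger)^{\otimes N}\big)=\bra{\coh(z)}M_y\ket{\coh(z)}.
\end{equation}
In the last expression, $M_y$ is compressed to the $N$-boson subspace of $\Fock$. As operators on $\Fock$, the $M_y$ are positive and sum to at most $I$. We discard the outcomes for which $Q_y$ is identically zero. The probability of $y$ given $W$ and $\bm Z_0=Z$ is
\begin{equation*}
F(Z)=F_{y,W,t}(Z)=\E Q_y(Z+\bm\Xi).
\end{equation*}
Define the Hermitian $d\times d$ matrix $K$ by
\begin{equation*}
K_{jj'}=\frac1F\sum_{i=1}^r\partial_{ji}\dbar_{j'i}F.
\end{equation*}
For a quantity $X$ which depends on $y$, $W$, and $Z$, we use the shorthand
\begin{equation*}
\langle X\rangle_t=\E_{\bm W}\sum_{y\ne\bot}\int\gamma_{v-t}\cdot F\cdot X\,dZ.
\end{equation*}

\begin{lemma}[Main Lemma]\label{lem:main}
There is a $t\in[u,2u]$ such that
\begin{equation*}
\langle\norm K^2\rangle_t\le dD+\frac Du+\frac{2(\Lambda+r)D}v.
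\end{equation*}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:dimension}]
Fix this value of $t$. Since $\bm Z_0$ is independent of $\bm W$,
\begin{equation*}
I(\bm W;\bm y,\bm Z_0)=\sum_y\E_{\bm Z_0}\Ent_{\bm W}\big(\Pr[\bm y=y\mid\bm W,\bm Z_0]\big).
\end{equation*}
A $[0,1]$-valued variable with mean $\delta$ has $\Ent\le\delta\log(1/\delta)$. By concavity and $\Pr[\bm y=\bot]\le0.01$, the term $y=\bot$ is at most $0.05$.

For the other terms, we differentiate along $e^{\ii\theta H}W$ for a Hermitian $H$. The covariance changes at the rate $\dot\Sigma=\ii u\kappa[H,\Theta_W]$, and the heat equation gives $\dot F/F=\sum_{j,j'}\dot\Sigma_{jj'}K_{jj'}$. Hence $\norm{\nabla_W\log F}\le2u\kappa\norm K$. By Lemma~\ref{lem:reveal} and Fact~\ref{fact:lsi},
\begin{equation*}
0.3\log m\le0.4\log m-0.05\le\frac{Cu^2\epsilon^2}d\cdot\langle\norm K^2\rangle_t.
\end{equation*}
Since $r^2\le n$, we have $2(\Lambda+r)/v=(C_2+r^2/n)\cdot d/2\le Cd$. So Lemma~\ref{lem:main} gives
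\begin{equation*}
L\le C\epsilon^2\Big(u^2D+\frac{uD}d\Big)\le C\epsilon^2\Big(\frac{n^2}{k^2D}+\frac n{kd}\Big).
\end{equation*}
Thus either $n\ge ck\sqrt{DL}/\epsilon$ or $n\ge ckdL/\epsilon^2$. The second bound implies the first, because $d\ge\sqrt D$ and $L\ge1$.
\end{proof}

\subsection{Proof of the Main Lemma}

Let $\varphi=\log F$. For indices $a,b\in[d]\times[r]$, write
\begin{equation*}
w_a=\partial_a\varphi,\qquad H_{ab}=\partial_a\dbar_b\varphi,\qquad B_{ab}=\partial_a\partial_b\varphi,\qquad G_{ab}=\frac{\partial_a\dbar_bF}F=H_{ab}+w_a\bar w_b.
\end{equation*}
Also define the $r\times r$ matrix $\Gamma$ by $\Gamma_{i'i}=\sum_j\overline Z_{ji'}\bar w_{ji}$. We begin with the properties of $F$ which come from quantum mechanics.

\begin{lemma}[Pointwise bounds]\label{lem:pointwise}
The function $F$ is positive, and all derivatives of $\varphi$ have polynomial growth. In addition:
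\begin{enumerate}
\item[(i)] $H\succeq-I$.
\item[(ii)] $\mathcal L_{ii'}\varphi=0$ for all $i,i'\in[r]$, where $\mathcal L_{ii'}=\sum_j(Z_{ji}\partial_{ji'}-\overline Z_{ji'}\dbar_{ji})$.
\item[(iii)] $\Gamma$ is Hermitian, and $\Gamma\preceq\Lambda\cdot I$.
\item[(iv)] $\sum_{y\ne\bot}F\cdot\norm w^2\le D$ at every point $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:Q}, $Q_y=e^{-\norm Z^2}\sum_\alpha|P_\alpha(Z)|^2$, where the holomorphic polynomials $P_\alpha$ are the entries of $M_y^{1/2}\Pi_\lambda Z^{\otimes N}/\sqrt{N!}$. A semistandard tableau of shape $\lambda$ contains at most $\lambda_1$ ones. So each $P_\alpha$ has degree at most $\lambda_1\le\Lambda$ in the first column of $Z$. With $A=(I+\Sigma)^{-1}$, completing the square gives
\begin{equation*}
F(Z)=e^{-\tr(Z^\dagger AZ)}\cdot S(Z),\qquad S(Z)=(\det A)^r\cdot\E\sum_\alpha|P_\alpha(AZ+\bm\Xi')|^2,
\end{equation*}
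where $\bm\Xi'$ has independent Gaussian columns with covariance $\Sigma A$. Now expand each $P_\alpha(AZ+\bm\Xi')$ in an orthonormal basis of homogeneous holomorphic polynomials in $\bm\Xi'$. This writes $S$ as a finite sum of squared moduli of holomorphic polynomials in $Z$, each of degree at most $\Lambda$ in the first column. The terms of top degree in $\bm\Xi'$ contribute a positive constant to this sum. This proves the positivity and growth claims.

(i) The logarithm of a sum of squared moduli of holomorphic functions has a positive semidefinite complex Hessian. The claim follows because $A\preceq I$.

(ii) Both $Q_y$ and the law of $\bm\Xi$ are invariant under right multiplication by $\Omega\in U(r)$. So $\varphi(Z\Omega)=\varphi(Z)$. Differentiating at $\Omega=I$ gives $\sum_{i,i'}X_{ii'}\mathcal L_{ii'}\varphi=0$ for every anti-Hermitian $X$. These matrices span $\C^{r\times r}$ over $\C$.

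(iii) The equations in (ii) say exactly that $\Gamma$ is Hermitian. By invariance, $\Gamma(Z\Omega)=\Omega^\dagger\Gamma(Z)\Omega$. So it suffices to show that $\Gamma_{11}\le\Lambda$ everywhere. This entry is half the derivative of $\varphi$ at $\theta=0$ when the first column is multiplied by $e^\theta$. The Gaussian factor contributes a nonpositive amount. Since $S$ is invariant under changing the phase of the first column, averaging over this phase lets us take each polynomial in the sum to be homogeneous in that column. Hence $\log S$ contributes at most $\Lambda$.

(iv) Let $\ket{\chi_a}=e^{-\norm z^2/2}(\partial_a-\bar z_a)\big(e^{\norm z^2/2}\ket{\coh(z)}\big)$. This is a unit vector, and $\partial_aQ_y=\bra{\coh(z)}M_y\ket{\chi_a}$. Hence $|\partial_aQ_y|^2\le Q_y\cdot\bra{\chi_a}M_y\ket{\chi_a}$. Evaluating at $Z+\bm\Xi$ and applying Cauchy--Schwarz gives $F\cdot|w_a|^2\le\E\bra{\chi_a}M_y\ket{\chi_a}$. The sum of the right-hand side over $y$ is at most $1$, and there are $D$ values of $a$.
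\end{proof}

The growth bounds justify each integration by parts below. The next lemma is the reason for the parameter $t$, which moves variance from the background to the signal.

\begin{lemma}[Dissipation]\label{lem:dissipation}
There is a $t\in[u,2u]$ with $\langle\norm B^2\rangle_t\le D/u$.
\end{lemma}

\begin{proof}
Both $F$ and $\partial_aF=Fw_a$ solve the heat equation $\partial_t=\Delta$. The product rule then gives
\begin{equation*}
(\Delta-\partial_t)\big(F|w_a|^2\big)=F\sum_b\big(|\partial_bw_a|^2+|\dbar_bw_a|^2\big).
\end{equation*}
Since $\partial_t\gamma_{v-t}=-\Delta\gamma_{v-t}$, integration by parts yields
\begin{equation*}
\frac d{dt}\int\gamma_{v-t}F\norm w^2\,dZ=-\int\gamma_{v-t}F\big(\norm B^2+\norm H^2\big)\,dZ.
\end{equation*}
Integrate over $t$, sum over $y$, and average over $\bm W$. By Lemma~\ref{lem:pointwise}(iv), we get $\int_u^{2u}\langle\norm B^2\rangle_t\,dt\le\langle\norm w^2\rangle_u\le D$.
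\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We take $t$ from Lemma~\ref{lem:dissipation}. For any four indices $a,b,c,e$, using $F\bar w_e=\dbar_eF$, we compute
\begin{align*}
\partial_c(F\bar w_eG_{ab})&=F\cdot\big(G_{ce}G_{ab}+\bar w_e\cdot(\partial_a\partial_c\dbar_b\varphi+B_{ac}\bar w_b+w_aH_{cb})\big),\\
\dbar_b(F\bar w_eB_{ac})&=F\cdot\big((\overline B_{be}+\bar w_b\bar w_e)B_{ac}+\bar w_e\cdot\partial_a\partial_c\dbar_b\varphi\big).
\end{align*}
When we subtract, the third derivatives cancel, and we are left with
\begin{equation}\label{eq:identity}
\partial_c(F\bar w_eG_{ab})-\dbar_b(F\bar w_eB_{ac})=F\cdot\big(G_{ab}G_{ce}+w_a\bar w_eH_{cb}-B_{ac}\overline B_{be}\big).
\end{equation}
We apply this identity with
\begin{equation*}
a=(j,i),\qquad b=(j',i),\qquad c=(j',i'),\qquad e=(j,i'),
\end{equation*}
and we sum over $j,j'\in[d]$ and $i,i'\in[r]$.

\paragraph{The right-hand side.}
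The first term sums to $\sum_{j,j'}K_{jj'}K_{j'j}=\norm K^2$. By Lemma~\ref{lem:pointwise}(i), the second term sums to
\begin{equation*}
\sum_{j,j'}\sum_{i,i'}\bar w_{ji'}\cdot H_{(j',i'),(j',i)}\cdot w_{ji}\ge-d\norm w^2.
\end{equation*}
Both $(a,c)$ and $(b,e)$ run over every pair of indices exactly once. So the sum of the third term has modulus at most $\norm B^2$.

\paragraph{The left-hand side.}
When we integrate against $\gamma_{v-t}$, the derivatives $\partial_c$ and $\dbar_b$ become multiplication by $\overline Z_c/(v-t)$ and $Z_b/(v-t)$. So the integrand becomes $F/(v-t)$ times
\begin{equation*}
\sum\bar w_e\big(\overline Z_cG_{ab}-Z_bB_{ac}\big)=\sum\bar w_e\overline Z_c\bar w_bw_a+\sum\bar w_e\big(\overline Z_c\dbar_b-Z_b\partial_c\big)w_a.
\end{equation*}
The first sum equals $\sum_{j,i,i'}\bar w_{ji'}\Gamma_{i'i}w_{ji}$, which is at most $\Lambda\norm w^2$ by Lemma~\ref{lem:pointwise}(iii). The second sum equals $-\sum_{j,i,i'}\bar w_{ji'}\cdot\mathcal L_{ii'}w_{ji}$. Applying $\partial_{ji}$ to the equation in Lemma~\ref{lem:pointwise}(ii) gives $\mathcal L_{ii'}w_{ji}=-w_{ji'}$. So the second sum is exactly $r\norm w^2$.

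Comparing the real parts of the two sides of~\eqref{eq:identity}, we conclude that
\begin{equation*}
\langle\norm K^2\rangle_t\le\Big(d+\frac{\Lambda+r}{v-t}\Big)\cdot\langle\norm w^2\rangle_t+\langle\norm B^2\rangle_t.
\end{equation*}
The lemma follows from $\langle\norm w^2\rangle_t\le D$, $\langle\norm B^2\rangle_t\le D/u$, and $v-t\ge v/2$.
\end{proof}

\begin{thebibliography}{PSTW26}

\bibitem[ALL22]{ALL22} A.~Anshu, Z.~Landau, and Y.~Liu. Distributed quantum inner product estimation. In \emph{STOC}, 2022.

\bibitem[ALPC19]{ALPC19} E.~Aras, K.-Y.~Lee, A.~Pananjady, and T.~Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. In \emph{ISIT}, 2019.

\bibitem[BC94]{BC94} S.~Braunstein and C.~Caves. Statistical distance and the geometry of quantum states. \emph{Physical Review Letters}, 72, 1994.

\bibitem[Car91]{Car91} E.~Carlen. Some integral identities and inequalities for entire functions and their application to the coherent state transform. \emph{Journal of Functional Analysis}, 97, 1991.

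\bibitem[GMD23]{GMD23} C.~Gyurik, R.~Molteni, and V.~Dunjko. Limitations of measure-first protocols in quantum machine learning. arXiv:2311.12618, 2023.

\bibitem[GPS24]{GPS24} D.~Grier, H.~Pashayan, and L.~Schaeffer. Sample-optimal classical shadows for pure states. \emph{Quantum}, 8, 2024.

\bibitem[HKP20]{HKP20} H.-Y.~Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 16, 2020.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Key06]{Key06} M.~Keyl. Quantum state estimation and large deviations. \emph{Reviews in Mathematical Physics}, 18, 2006.

\bibitem[KLMR26]{KLMR26} U.~Keskin, J.~Luo, M.~Majid, and M.~Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718, 2026.

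\bibitem[LCQ+26]{LCQ26} Z.~Li, D.~Chen, D.~Qin, Y.~Yang, and Y.~Zhou. Quantum nonlinear properties from a single measurement setting. arXiv:2605.09958, 2026.

\bibitem[MM13]{MM13} E.~Meckes and M.~Meckes. Spectral measures of powers of random matrices. \emph{Electronic Communications in Probability}, 18, 2013.

\bibitem[OW17]{OW17} R.~O'Donnell and J.~Wright. Efficient quantum tomography II. In \emph{STOC}, 2017.

\bibitem[PSTW25]{PSTW25} A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806, 2025.

\bibitem[PSTW26]{PSTW26} A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. The Keyl--Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117, 2026.

\bibitem[PSW25]{PSW25} A.~Pelecanos, J.~Spilecki, and J.~Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. arXiv preprint, October 2025.

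\bibitem[Rub26]{Rub26} R.~Rubin. Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements. arXiv:2611.13428, 2026.

\bibitem[Sve26]{Sve26} P.~Svetlichnyy. Optimal lower bound on the sample complexity of coherent classical shadows for mixed states. arXiv:2610.18031, 2026.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Vil00]{Vil00} C.~Villani. A short proof of the ``concavity of entropy power''. \emph{IEEE Transactions on Information Theory}, 46, 2000.

\end{thebibliography}

\end{document}
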